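# Exponentially many resonances in layered neural systems with threshold adaptation and a single type of depressing synapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mejias and Torres found that an integrate-and-fire neuron with an adaptive threshold and depressing synapses detects a subthreshold signal best at *two* rates of background activity. We ask how far this number can be raised without adding any new kind of neuron or synapse. We let the background reach the detector through $L$ layers of identical neurons, wired as a tree. In mean-field theory, where every spike train is treated as Poissonian, the number of resonances is at most $2^L$ times that of a single neuron. For any depressing synapse this bound is attained, for all $L$ at once, after the number of inputs and the recovery and facilitation times are multiplied by a large common factor. Without depression, the mean-field number grows at most linearly. We then treat the spiking network itself, with no Poisson, diffusion or adiabatic approximation. For a long recovery time, with a suitable number of inputs and synaptic strength, one fixed parameter set gives at least $2^L$ resonances for every $L$, with bounds on peaks and troughs that do not depend on $L$. This last result assumes that the membrane and threshold time constants differ, and that the background sources start at independent random times in the remote past.

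## 1 Introduction

An excitable system often follows a weak signal best at an intermediate level of noise. This effect is called stochastic resonance [1]. Vilar and Rubí showed that specially designed systems can have many optimal noise levels [2], and similar *multiresonance* occurs in a chaotic map with fractal basins of attraction [3].

Mejias and Torres [4] obtained two resonances from two common features of neurons, short-term synaptic depression and threshold adaptation. Depression makes the fluctuations of the synaptic current rise and then fall as the presynaptic rate grows. Adaptation cancels the mean current. The optimal size of the fluctuations is therefore met twice. Their evidence consists of simulations and a numerically evaluated mean-field formula, and they leave open what the effect implies for large networks. Torres, Marro and Mejias [5] suggested that the mechanism might be generalized to more than two peaks. Later numerical studies considered recurrent networks [6] and a double inverse resonance [7]. We know of no earlier result giving an unbounded number of resonances with one fixed neuron and one fixed synapse.

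Two older ideas are used below. The first is that depression can make the output rate of a neuron a non-monotonic function of its input rate, as shown by de la Rocha and Parga [8] (see also [9]). The second is that iterating a one-humped map can create exponentially many oscillations. This is classical in interval dynamics [10], and it underlies Telgarsky's results on the benefits of depth in artificial networks [11].

In this work we determine what these ideas yield for the neuron of [4]. In mean-field theory we prove that its rate map has exactly one hump for all parameter values, which leads to a sharp law: a layer can double the number of resonances, and cannot do more. Our main result is that doubling also occurs in the spiking network, for long recovery times and after a randomized warm-up. In that setting there is no rate map to iterate. The output of a neuron is not Poissonian, and a dynamic synapse responds to more than the rate of its input. Moreover, an approximation error made in one layer can be amplified by all later layers. We avoid these difficulties by finding a set of inequalities on spike trains that is reproduced, with the same constants, from layer to layer.

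## 2 The model

The neuron and the synapse are those of [4]. The membrane potential and the threshold obey

$$\tau_m\dot V=-V+R\,(I_n+S),\qquad \tau_\theta\dot\Theta=-\Theta+R I_n,\qquad \theta=\max\{\theta_m,\ \delta+\Theta\}. \tag{1}$$

When $V$ reaches $\theta$, the neuron fires and $V$ is held at $0$ for a time $\tau_{ref}>0$. The synaptic current is $I_n=A\sum_{i=1}^N y_i$.

Each synapse has recovered, active and inactive fractions $x$, $y$ and $1-x-y$, and a release fraction $u$ [4, 12]. Between presynaptic spikes,

$$\dot x=\frac{1-x-y}{\tau_{rec}},\qquad \dot y=-\frac{y}{\tau_{in}},\qquad \dot u=\frac{U-u}{\tau_{fac}}. \tag{2}$$

A spike moves an amount $r=ux$ from $x$ to $y$, and then raises $u$ by $U(1-u)$. Here $0<U\le1$, so that $U\le u\le 1$. Setting $\tau_{fac}=0$ removes facilitation, and setting $\tau_{rec}=0$ removes depression.

The network is a tree. Layer $0$ consists of $N^{L+1}$ independent Poisson sources of rate $f$. Each *relay* neuron in layers $1,\dots,L$ receives $N$ trains from the previous layer, and no train is shared. A *detector* receives the $N$ trains of layer $L$. All neurons have the same parameters, and so do all synapses. Only the detector receives the signal

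$$S(t)=d_s\sin(2\pi f_st),\qquad 0<Rd_s<\delta .$$

The system of [4] is the case $L=0$. Detection is measured by the same cross-correlation as there,

$$C_L(f)=\frac1T\,\mathbb E\sum_{0\le t_k<T}S(t_k), \tag{3}$$

where the $t_k$ are the spike times of the detector.

We do not want small ripples to count as resonances, so we fix two levels $0<\alpha_-<\alpha_+$. The *number of resonances* of a curve is the largest number of rates at which it is at least $\alpha_+$, such that it falls to $\alpha_-$ or below between any two of them.

The mean-field description of [4] uses the quantities

$$\frac1{u_\infty x_\infty}=1+\tau_{rec}f+\frac{1-U}{U(1+\tau_{fac}f)},\qquad \mu=RAu_\infty x_\infty Nf\tau_{in},\qquad b=\sqrt{2Nf\tau_{in}},\qquad \sigma=\frac{\mu}{b}, \tag{4}$$

and the threshold $\theta=\max\{\theta_m,\delta+\mu\}$. With the convention that positive $S$ depolarizes, the firing rate is

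$$\nu(f,S)=\Big[\tau_{ref}+\tau_m\sqrt\pi\int_{-(\mu+RS)/\sigma}^{(\theta-\mu-RS)/\sigma}G(z)\,dz\Big]^{-1},\qquad G(z)=e^{z^2}(1+\operatorname{erf}z). \tag{5}$$

A relay thus transforms rates by the map $\Phi(f)=\nu(f,0)$. Treating its output as Poissonian gives

$$C^{\rm mf}_0(f)=f_s\int_0^{1/f_s}S(t)\,\nu(f,S(t))\,dt,\qquad C^{\rm mf}_L=C^{\rm mf}_0\circ\Phi^L, \tag{6}$$

where $\Phi^L$ is the $L$-th iterate. We write $\mathcal N_L$ for the number of resonances of $C_L^{\rm mf}$.

## 3 Results

We begin with mean-field theory, where the largest possible number of resonances can be found exactly. The proofs are in Appendix A.

**Theorem 1.** *Fix the levels $\alpha_\pm$.*

*(a) For all parameter values, $\mathcal N_L\le 2^L\mathcal N_0$.*

*(b) Take any parameter set with $\tau_{rec}>0$, and multiply $N$, $\tau_{rec}$ and $\tau_{fac}$ by an integer $k$. This only rescales the rate axis of $C_0^{\rm mf}$. If $k$ is large enough, then*

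$$\mathcal N_L=2^L\mathcal N_0\qquad\text{for every }L\ge0 .$$

*(c) If $\tau_{rec}=0$, with or without facilitation, then $\mathcal N_L\le 2L\,\mathcal N_0$ for $L\ge1$.*

After rescaling, a bimodal curve such as those computed in [4] therefore becomes a curve with exactly $4,8,16,\dots$ resonances as layers are added. The mechanism is as follows. A relay is nearly silent when its input rate is low, and again when that rate is high. In between, it fires fast enough to depress the synapses of the next layer. As $f$ grows, the next layer is swept through its whole working range twice.

Exponential growth does not require extreme parameters. Take the values used in [4]: $\tau_m=10$ ms, $\tau_{ref}=5$ ms, $\tau_{in}=3$ ms, $R=0.1$ GΩ, $\delta=2$ mV, $\theta_m=7$ mV and $d_s=10$ pA.

**Proposition 2.** *With these values, let $N=2250$, $U=0.75$, $\tau_{rec}=2$ s, $\tau_{fac}=0$ and $A=800/27\approx30$ pA. Suppose that $\alpha_+$ does not exceed the maximum of $C_0^{\rm mf}$ between $8/27$ Hz and $32/3$ Hz. Then there is a $j$, depending on $\alpha_-$, such that $2^{L-j}\le\mathcal N_L\le2^L\mathcal N_0$ for all $L\ge j$.*

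One may suspect that this fine structure is an artefact of (6), and that the correlations of actual spike trains destroy it after a few layers. We therefore turn to the dynamics (1)–(3).

We prepare the network as follows. It starts at rest, with the detector following the signal below threshold. Each source is switched on at an independent time, uniform in $[-2\Delta,-\Delta]$. Recording begins at time $0$. For large $\Delta$ this warm-up makes the background almost stationary. Times are measured in units of $\tau_{ref}$, and voltages in any fixed unit.

**Theorem 3.** *Fix $\tau_m\neq\tau_\theta$, $\tau_{in}$, $\tau_{fac}$, $U$, $R$, $\delta$, $\theta_m$, and a signal with $0<Rd_s<\delta$. There are constants $\eta,B,\tau_0>0$ with the following property. Let $\tau_{rec}=\tau\ge\tau_0$ be an integer, and let*

$$N=\tau^{10},\qquad \tau^{1+\eta/2}\le N(RA)^2\le\tau^{1+\eta}. \tag{7}$$

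*For every $L\ge0$, every $T\ge\tau$ and every $\Delta\ge\Delta_0(\tau,L,T)$, the range of rates $[\tau^{-1-10\eta},\tau^{-1+10\eta}]$ contains $2^L$ disjoint closed intervals, on each of which*

$$|C_L|\le e^{-\tau^{\eta/2}}\ \text{ at both ends},\qquad C_L\ge(\log\tau)^{-B}\ \text{ at an interior point}.$$

*In particular, the spiking network has at least $2^L$ resonances at these two levels.*

The proof is in Appendix B. The neuron, the synapse, the number of inputs and the two levels are all chosen before $L$. The signal need not be slow, and $A$ may vary over a range whose ratio grows as a power of $\tau$. The troughs counted in Theorem 3 are those where the detector is silent. The trough found in [4], caused by erratic firing, is not counted, which is why the statement has $2^L$ and not $2^{L+1}$.

The tree uses exponentially many sources. Some exponential cost is unavoidable in any architecture, as the usual Cramér–Rao argument shows.

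**Proposition 4.** *Let a circuit depend on $f$ only through $n$ independent Poisson sources, each active for a time at most $T'$ before recording ends. If the detector has refractory period $\tau_{ref}$, then the number of resonances of (3) in $0<f\le f_{\max}$ is at most*

$$1+\frac{d_s(\tau_{ref}^{-1}+T^{-1})}{\alpha_+-\alpha_-}\sqrt{nT'f_{\max}} .$$

*Proof.* Condition on the onset times. Let $X$ be the random variable averaged in (3), so that $|X|\le X_*=d_s(\tau_{ref}^{-1}+T^{-1})$. Let $M$ be the total number of source spikes. Differentiating the Poisson likelihood gives

$$\Big|\frac{d}{df}\mathbb EX\Big|=\frac{|\operatorname{Cov}(X,M)|}{f}\le X_*\sqrt{nT'/f}.$$

The total variation of the curve is thus at most $2X_*\sqrt{nT'f_{\max}}$. A curve with $k$ resonances has total variation at least $2(k-1)(\alpha_+-\alpha_-)$. ∎

At fixed levels, $2^L$ resonances therefore require a number of background spikes at least of order $4^L$.

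## 4 Conclusions

The number two in [4] is not a limit of the mechanism. Networks built from one adaptive neuron and one depressing synapse can have arbitrarily many optimal background rates, with no loss of contrast. In mean-field theory the largest growth factor is exactly two per layer, and exponential growth requires depression. In the spiking model, the lower bound $2^L$ holds under the conditions of Theorem 3. Since the resonances lie in a fixed range of rates, most of them are exponentially narrow.

Several questions remain. The parameters in Theorem 3 are asymptotic and far from physiological, while the moderate values of Proposition 2 are covered only in mean-field theory. We have not proved that two is also the largest growth factor for spiking networks. Finally, the proof uses the tree structure for independence and the random onset for approximate stationarity. It does not cover shared inputs, recurrent connections, or a simultaneous start of all sources.

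## Appendix A: Derivation of the mean-field results

Put

$$F_\pm(z)=\sqrt\pi\int_0^zG(\pm t)\,dt,\qquad Y=\max\Big\{\frac\delta\sigma,\ \frac{\theta_m}\sigma-b\Big\},\qquad F=F_+(Y)+F_-(b).$$

Then $1/\Phi=\tau_{ref}+\tau_mF$. The representation $\sqrt\pi\,G(z)=2\int_0^\infty e^{-t^2+2zt}dt$ shows that $G$ is positive and increasing. It also shows that

$$\sqrt\pi\,b\,G(-b)=2\int_0^\infty e^{-t^2/b^2-2t}\,dt \tag{8}$$

increases strictly from $0$ to $1$.

**Lemma A.** *For all parameter values, $1/\Phi$ is a strictly convex function of $\log f$ that tends to infinity at both ends. Hence $\Phi$ increases strictly up to a point $f_c$ and decreases strictly after it.*

*Proof.* Let primes denote derivatives in $\xi=\log b$, which is an affine function of $\log f$. By (4), $1/\sigma$ is a nonnegative combination of $e^{\xi}$, $e^{-\xi}$ and $\psi=e^{-\xi}/(1+\tau_{fac}f)$. With $q=\tau_{fac}f/(1+\tau_{fac}f)$,

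$$\psi''/\psi=(1+2q)^2-4q(1-q)=1+8q^2\ge1 .$$

Thus $(1/\sigma)''\ge1/\sigma$. Since $b''=b$, each of the two functions in the definition of $Y$ is convex wherever it is positive. Their maximum $Y$ is positive, so it is locally convex, and hence convex.

Since $F_+$ is increasing and convex, $F_+(Y)$ is convex. The derivative of $F_-(b)$ is (8), so this term is strictly convex. Finally, $Y\to\infty$ as $f\to0$, and $F_-(b)\to\infty$ as $f\to\infty$. ∎

*Proof of Theorem 1(a).* By Lemma A, $\Phi^L$ has at most $2^L$ intervals of monotonicity. On each of them, $C_L^{\rm mf}$ is a monotone reparametrization of part of $C_0^{\rm mf}$. Each therefore contains at most $\mathcal N_0$ of the rates being counted. ∎

For the lower bounds we use the standard horseshoe observation. Suppose a one-humped map $\Psi$ sends both ends of an interval $J$ below $J$, and an interior point above $J$. Then two disjoint closed subintervals of $J$ are mapped homeomorphically onto $J$. By induction, $2^L$ disjoint closed subintervals are mapped homeomorphically onto $J$ by $\Psi^L$.

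*Proof of Theorem 1(b).* When $\tau_{rec}>0$, (4) gives $\sigma^2\le K\min\{f,1/f\}$ for a constant $K$. Let $|S|\le d_s$ and $Y_0=(\delta-Rd_s)/\sigma$. The interval of integration in (5) has length at least $Y_0$ and upper end at least $Y_0$. The integral is therefore at least $\frac12Y_0e^{Y_0^2/4}$. It follows that, for some constants $K',c>0$,

$$\Phi(f)+|C^{\rm mf}_0(f)|\le K'e^{-c\max\{f,1/f\}}. \tag{9}$$

Together with continuity, this shows that $\mathcal N_0$ is finite.

After the rescaling, the quantities (4) at rate $f$ equal the original ones at rate $\zeta=kf$. In the variable $\zeta$, the single-neuron curve is unchanged and the rate map is $\Psi=k\Phi$. Let $J=[k^{-1/2},k^{1/2}]$. For large $k$, (9) gives $\Psi<k^{-1/2}$ and $C^{\rm mf}_0\le\alpha_-$ at both ends of $J$. Also $\Psi(1)=k\Phi(1)>k^{1/2}$, and $J$ contains every point where $C_0^{\rm mf}\ge\alpha_+$. Each of the $2^L$ subintervals therefore carries $\mathcal N_0$ resonances and has a trough at each end. With part (a), this gives equality. ∎

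*Proof of Theorem 1(c).* If $\tau_{rec}=0$, then $\sigma$ increases with $f$, so $Y$ decreases. Also $F_-(b)/b$ decreases, because $F_-$ is concave and vanishes at $0$. Hence $\sqrt f\,\Phi(f)$ increases.

If $\Phi(f_c)\le f_c$, the range of $\Phi$ lies in the increasing branch, and $\Phi^L$ has two intervals of monotonicity. Otherwise, for $f_c\le f\le\Phi(f_c)$,

$$\Phi(f)\ge\Phi(f_c)\sqrt{f_c/f}\ge\sqrt{f_c\,\Phi(f_c)}>f_c .$$

An orbit that starts in the range of $\Phi$ and reaches $f_c$ must therefore stay in $(0,f_c]$ until it does so, and $\Phi$ is injective there. Thus $\Phi^j(f)=f_c$ has at most two solutions for each $j\ge1$. Consequently $\Phi^L$ has at most $1+2(L-1)$ turning points, and we conclude as in part (a). ∎

*Proof of Proposition 2.* In the variable $\zeta=U\tau_{rec}f$ we have $\mu=10\zeta/(1+\zeta)$ mV, and

$$b=3\sqrt\zeta,\qquad Y=\frac{\max\{0.6(1+\zeta),\ 2.1-0.9\zeta\}}{\sqrt\zeta},\qquad \Psi(\zeta)=\frac{150}{0.5+F},$$

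where $\Psi$ is the rate map. Let $E(z)=\int_0^ze^{t^2}dt$, so that $F_++F_-=2\sqrt\pi E$. The power series of $E$ gives $E(1.2)<2.15$ and $E(2.5)>115$.

At $\zeta=1$ we have $Y=1.2$ and $b=3$. By (8), $F\le2\sqrt\pi E(1.2)+\log2.5<8.6$, so $\Psi(1)>16$.

The function $(E(z)-z)/z^2$ is increasing, and $F_-(z)\le\sqrt\pi z$. Hence $F\ge2\sqrt\pi(E(Y)-Y)>63\,Y^2$ whenever $Y\ge2.5$. At $\zeta=16$ we have $Y=2.55$, so $\Psi(16)<4/9$. For $\zeta\le4/9$ we have $Y\ge1.7/\sqrt\zeta\ge2.55$, so $\Psi(\zeta)<0.83\,\zeta$.

The horseshoe observation thus applies to $J=[4/9,16]$, which is the stated range of rates, and the orbits of both ends of $J$ tend to $0$. By (9), there is a $j$ such that $C_j^{\rm mf}\le\alpha_-$ at both ends. Since $\Psi^j(J)\supset J$, the curve $C_j^{\rm mf}$ reaches $\alpha_+$ in $J$. The curve $C^{\rm mf}_L$ contains $2^{L-j}$ disjoint copies of this piece. The upper bound is Theorem 1(a). ∎

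## Appendix B: Derivation of the resonances of the spiking network

### B.1 Notation and tools

Put $a=RA$, $\ell=\log\tau$, $D=\lceil\ell^2\rceil$, and $I_j=[j,j+1)$. We take $\tau$ large throughout. The constants $c,K>0$, and those implied by $O(\cdot)$, depend only on the parameters fixed at the start of Theorem 3. In particular, they do not depend on $L$, $T$, $\Delta$, $f$ or the layer. A quantity is *negligible* if it is $O(\tau^{-n})$ for every $n$.

We use two standard results.

* **Bernstein's inequality.** If $X$ is a sum of independent centred terms, each bounded in absolute value by $M$, then $\mathbb P(X\ge H)\le\exp[-H^2/(2\operatorname{Var}X+2MH/3)]$ for $H>0$.
* **The Berry–Esseen theorem in dimensions one and two** [13]. Let $X_1,\dots,X_N$ be independent, identically distributed, centred vectors with identity covariance. The probability that $N^{-1/2}\sum X_i$ lies in a convex set differs from the standard Gaussian probability by at most $K\,\mathbb E|X_1|^3/\sqrt N$.

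For a given neuron, let $P$ be the potential without signal or reset, so that $\tau_m\dot P=-P+RI_n$. Put $W=P-\Theta$. If input $i$ has spike times $t_k$ and releases $r_k$, then

$$W=a\sum_{i=1}^Nw_i,\qquad w_i(t)=\sum_kr_k\,h(t-t_k),\qquad h=h_m-h_\theta .$$

Here $h_m$ is the convolution on $t\ge0$ of $e^{-t/\tau_{in}}$ with $\tau_m^{-1}e^{-t/\tau_m}$, and $h_\theta$ is defined likewise. These are the kernels of $P$ and $\Theta$, and they vanish for $t\le0$. Because the network is a tree, the $w_i$ are independent and identically distributed.

The kernel $h$ is continuous and nonzero, with $\int h=0$ and $|h|+|h'|\le Ke^{-c|t|}$. Its autocorrelation $\gamma(t)=\int h(t')h(t'+t)\,dt'$ is continuous, decays exponentially, and is smaller than $\gamma(0)$ for $t\ne0$. We can therefore define

$$\varrho=\sup_{|t|\ge1/2}\frac{\gamma(t)}{\gamma(0)}\in[0,1),\qquad 1+4\kappa=\frac2{1+\varrho},\qquad\beta=\frac\kappa2,\qquad\eta=\frac\kappa{20}.$$

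Note that $0<\kappa\le1/4$ and $\beta=10\eta$. By (7), $a\le\tau^{-4.4}$ and $Na\le\tau^6$.

Since $\dot x\le1/\tau$, every input train satisfies the release bound

$$\sum_{t_k\in I}r_k\le1+|I|/\tau \tag{10}$$

on every interval $I$. Each synapse therefore contributes at most $Ka$ to $P$, $\Theta$, $W$ and their derivatives. In particular, these three functions are $K\tau^6$-Lipschitz.

Put $T_*=T+(L+10)\tau$ and $\Delta_0=2T_*N^{L+1}e^\tau$. A time shift by $t$ changes the law of one onset time by at most $|t|/\Delta$ in total variation. All variables, except the detector's potential and spikes, are functions of the sources that commute with time shifts. So for $\Delta\ge\Delta_0$, a shift by $|t|\le2T_*$ changes their joint law by at most $e^{-\tau}$. We use this to move estimates between times in $[-T_*,T_*]$ at negligible cost.

One consequence is an approximate Campbell formula. If $|\phi(t)|\le Ke^{-c|t|}$ and $n\in\{1,2\}$, then

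$$\mathbb E\sum_kr_k^n\,\phi(-t_k)=\Big(\mathbb E\sum_{t_k\in I_0}r_k^n\Big)\int\phi+\text{negligible}. \tag{11}$$

To see this, replace $\phi(-t_k)$ by $\int_0^1\phi(t-t_k)\,dt$, discard the cells $I_j$ with $|j|>\tau$ using (10), and shift each remaining cell to $I_0$. Each step has negligible cost. Since $\int h=0$, (11) shows that $\mathbb EW(t)$ is negligible. We write $v=\operatorname{Var}W(0)$.

### B.2 Sparse trains and their effect on the next neuron

Let $\lambda\in[1-\beta,1+\beta]$ and $g=\lceil\tau^{1-\beta/4}\rceil$. We call a train of the network *$\lambda$-sparse up to lag $\Lambda$* if it has the following four properties.

* **(S1)** The expected number of spikes in $I_0$ is at most $\ell^3\tau^{-\lambda}$.
* **(S2)** For $|j|\le\Lambda$, the expected number of ordered pairs of distinct spikes in $I_0\times I_j$ is at most $\tau^{-1-\kappa}$.
* **(S3)** If $\lambda=1$, the first spike in $[0,\infty)$ falls in $[\tau/\ell^7,\tau)$ with probability at least $\ell^{-3}$.
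* **(S4)** If $\lambda=1-\beta$, the interval $[0,g)$ is empty with probability at most $\tau^{-\beta/2}$.

We always take $\Lambda\le(L+3)\tau$. A source of rate $\tau^{-\lambda}$ is $\lambda$-sparse up to that lag. Indeed, for a source the four quantities are $\tau^{-\lambda}$, $\tau^{-2\lambda}$, $e^{-\ell^{-7}}-e^{-1}$ and $\exp(-g\tau^{\beta-1})$.

**Lemma B1.** *Let the inputs of a neuron be $\lambda$-sparse up to lag $\Lambda\ge3\tau$. Then, for $|t-t'|\le\Lambda-\tau/2$,*

$$\operatorname{Cov}(W(t),W(t'))=v\,\frac{\gamma(t-t')}{\gamma(0)}+O(\tau^{-19\eta}). \tag{12}$$

*Moreover, $\operatorname{Var}\dot W(t)\le K(v+1)$, and both $\mathbb EP(t)$ and $\mathbb E\Theta(t)$ are at least $c(v-K\tau^{-19\eta})/a$. Finally,*

$$v\le\tau^{-\eta}\ \text{ if }\lambda=1\pm\beta,\qquad v\ge1\ \text{ if }\lambda=1. \tag{13}$$

*Proof.* Put $m=\mathbb E\sum_{t_k\in I_0}r_k^2$, and expand $w_i(0)w_i(t)$ as a double sum over spikes. By (11), the diagonal contributes $m\gamma(t)$, up to a negligible error.

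A pair of distinct spikes in $I_j\times I_{j'}$ has weight at most $Ke^{-c|j|-c|j'-t|}$. If $|j|\le\tau/4$ and $|j'-t|\le\tau/4$, then $|j-j'|\le\Lambda$ and (S2) applies. The other pairs have a negligible total, by (10). Thus

$$\mathbb E\,w_i(0)w_i(t)=m\gamma(t)+O(\tau^{-1-\kappa}).$$

Multiplying by $Na^2\le\tau^{1+\eta}$ gives

$$v=\gamma(0)Na^2m+O(\tau^{-19\eta}), \tag{14}$$

and then (12). The same computation with $h'$ in place of $h$ bounds $\operatorname{Var}\dot W$. By (11) and $r_k\ge r_k^2$, the means of $P$ and $\Theta$ are at least $Na\tau_{in}m$, up to a negligible error. With (14), this gives the stated bound.

To prove (13), we estimate $m$ in three cases and apply (14). Note that $m\tau$ differs negligibly from $\mathbb E\sum_{0\le t_k<\tau}r_k^2$.

*Case $\lambda=1+\beta$.* By (S1), $m\le\ell^3\tau^{-1-\beta}$. Hence $v\le K\ell^3\tau^{-9\eta}$.

*Case $\lambda=1-\beta$.* Cover $[-\tau,\tau)$ by at most $3\tau/g$ consecutive intervals of length $g$. By (S4), all of them contain a spike, except with probability $O(\tau^{-\beta/4})$. Across an interval that contains a spike, the recovered fraction changes from $x$ to at most $(1-U)x+g/\tau$. So when no interval is empty, throughout $[0,\tau)$ we have

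$$x\le(1-U)^{\tau/g-1}+\frac{2g}{U\tau}\le K\tau^{-\beta/4}.$$

By (10), $\sum_{0\le t_k<\tau}r_k^2$ is then at most $2K\tau^{-\beta/4}$, and it is always at most $2$. Hence $m\tau=O(\tau^{-\beta/4})$ and $v=O(\tau^{-3\eta/2})$.

*Case $\lambda=1$.* In the absence of spikes after time $0$, $x$ is nondecreasing and $y(t)\le e^{-t/\tau_{in}}$. On the event in (S3), equation (2) therefore gives

$$x\ge1-e^{-\ell^{-7}}-\tau_{in}/\tau\ge\tfrac12\ell^{-7}$$

just before the first spike. That spike releases at least $\frac12U\ell^{-7}$. Hence $m\tau\ge c\ell^{-17}$ and $v\ge c\tau^{\eta/2}\ell^{-17}$. ∎

### B.3 From fluctuations to spikes

For a relay, let $s(t)=0$. For the detector, let $s(t)$ be the periodic solution of $\tau_m\dot s=-s+RS$, namely

$$s(t)=d\sin(2\pi f_st-\varphi),\qquad\varphi=\arctan(2\pi f_s\tau_m),\qquad d=Rd_s\cos\varphi .$$

Let $Q$ denote the standard Gaussian tail function.

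**Lemma B2.** *In the setting of Lemma B1, suppose that $\delta^2/(4\ell)\le v\le1$. Fix $t_0$ with $|t_0|\le T_*-3\tau$. Outside an event of negligible probability, the following hold for all $|t-t_0|\le\tau$.*

*(i) If the neuron fires at $t$, then $W(t')\ge\delta-s(t)-2/\ell$ whenever $|t'-t|\le1/D$.*

*(ii) If $W(t)\ge\delta-s(t)+1/\ell$, then the neuron fires in $[t-D,t]$.*

*Moreover, for each fixed $H>0$,*

$$\mathbb P(W(t)\ge H-2/\ell)\le Ke^{-H^2/2v}, \tag{15}$$

$$\mathbb P(W(t)\ge H+1/\ell)=Q\Big(\frac{H+1/\ell}{\sqrt v}\Big)+O(\tau^{-4}),\qquad Q\Big(\frac{H+1/\ell}{\sqrt v}\Big)\ge c\sqrt v\,e^{-H^2/2v}. \tag{16}$$

*Proof.* Bernstein's inequality bounds the left side of (15) by $\exp[-(H-3/\ell)^2/(2v+Ka)]$. This gives (15), because $1/(\ell v)$ and $a/v^2$ are bounded. The Berry–Esseen error in (16) is $O(a/\sqrt v)$. The last inequality in (16) is the usual lower bound on a Gaussian tail.

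We claim that, outside an event of negligible probability, at all times within $2\tau$ of $t_0$,

$$|W(t)-W(t')|\le1/\ell\ \text{ for }|t-t'|\le1/D,\qquad P(t),\,\Theta(t)\ge\delta+\theta_m. \tag{17}$$

An increment of $W$ over a time at most $2/D$ has variance at most $K\ell^{-4}$, by Lemma B1. By Bernstein's inequality, it exceeds $1/(2\ell)$ in absolute value with probability at most $2e^{-c\ell^2}$. Each of $P(t)$ and $\Theta(t)$ is a sum of independent terms in $[0,Ka]$ with mean at least $\tau^3$. Its variance is at most $Ka$ times its mean, so it falls below half its mean with negligible probability. A union bound over a grid of mesh $\tau^{-7}$, together with the Lipschitz bound, proves the claim.

Under (17), the floor $\theta_m$ is inactive. Let $t_*$ be the end of the last refractory period. Outside refractory periods,

$$V(t)-\theta(t)=W(t)+s(t)-\delta-\big(P(t_*)+s(t_*)\big)e^{-(t-t_*)/\tau_m}.$$

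The last term is absent if the neuron has not yet fired. If $t-t_*\ge D-1$, it is negligible, since $0\le P\le Na$. If $t-t_*<D-1$, then $P(t_*)+s(t_*)\ge0$ by (17). In all cases, a spike at $t$ forces $W(t)+s(t)\ge\delta-1/\ell$, and (i) follows from (17).

If there is no spike in $[t-D,t]$, the last term is negligible. The hypothesis of (ii) would then give $V(t)>\theta(t)$, which is impossible. ∎

The next lemma closes the induction.

**Lemma B3.** *Let the inputs of a relay be $\lambda$-sparse up to lag $\Lambda\ge3\tau$. Suppose that*

$$v=\frac{\delta^2}{2\lambda'\ell}\qquad\text{with }\lambda'\in[1-\beta,1+\beta].$$

*Then the output of the relay is $\lambda'$-sparse up to lag $\Lambda-\tau$.*

*Proof.* Lemma B2 applies, and $e^{-\delta^2/2v}=\tau^{-\lambda'}$. Place $D$ equally spaced grid points in each cell $I_j$. A cell contains at most one spike, because $\tau_{ref}=1$.

*(S1).* By (i) and (15), the probability of a spike in $I_0$ is at most $KD\tau^{-\lambda'}\le\ell^3\tau^{-\lambda'}$.

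*(S2).* Distinct spikes are at least one time unit apart. Apply (i) near both cells. Outside a negligible event, spikes in $I_0$ and $I_j$ yield grid points $t,t'$ with

$$|t-t'|\ge\tfrac12,\qquad \tfrac12\big(W(t)+W(t')\big)\ge\delta-2/\ell .$$

By (12), this average has variance at most $v/(1+4\kappa)+O(\tau^{-19\eta})$. Bernstein's inequality, used as in (15), bounds the probability by $K\tau^{-\lambda'(1+4\kappa)}$. Now $\lambda'(1+4\kappa)\ge(1-\kappa/2)(1+4\kappa)\ge1+3\kappa$. Summing over the $D^2$ pairs of grid points gives $KD^2\tau^{-1-3\kappa}\le\tau^{-1-\kappa}$.

*(S3) and (S4).* We use the second-moment method with a normal comparison, as in extreme value theory [14]. Let $\chi_j$ be the indicator of $W(j)\ge\delta+1/\ell$. For $n\in\{g,\tau\}$, put $Z=\sum_{j=D}^{n-1}\chi_j$. By (ii), outside a negligible event, $Z>0$ implies a spike in $[0,n)$.

Put $\zeta=(\delta+1/\ell)/\sqrt v$ and $p=Q(\zeta)$. Then $\zeta^2=O(\ell)$, and (16) gives

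$$\mathbb E\chi_j=p+O(\tau^{-4}),\qquad p\ge c\,\ell^{-1/2}\tau^{-\lambda'},\qquad p^2\ge\tau^{-3}.$$

For $D\le|i-j|\le\tau$, the correlation $\varepsilon$ of $W(i)$ and $W(j)$ is $O(\ell\tau^{-19\eta})$, by (12). The probability that two standard Gaussians with correlation $\varepsilon$ both exceed $\zeta$ equals $p^2$ at $\varepsilon=0$. Its derivative in $\varepsilon$ is

$$\frac{e^{-\zeta^2/(1+\varepsilon)}}{2\pi\sqrt{1-\varepsilon^2}} .$$

In our range of $\varepsilon$, this is at most $Ke^{-\zeta^2}\le K\ell p^2$. The two-dimensional Berry–Esseen theorem now gives

$$\mathbb E\chi_i\chi_j\le p^2\big(1+K\ell^2\tau^{-19\eta}\big)+O(\tau^{-4})\le p^2(1+\tau^{-\beta}).$$

For $|i-j|<D$ we use $\mathbb E\chi_i\chi_j\le\mathbb E\chi_i$. Therefore

$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac{KD}{np}+K\tau^{-\beta}. \tag{18}$$

If $\lambda'=1-\beta$, take $n=g$. Chebyshev's inequality and (18) give $\mathbb P(Z=0)\le K\ell^{5/2}\tau^{-3\beta/4}$, which implies (S4).

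If $\lambda'=1$, take $n=\tau$. Then (18) gives $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c\,\ell^{-5/2}$. By (S1), a spike in $[0,\tau/\ell^7)$ has probability at most $2\ell^{-4}$. Subtracting gives (S3). ∎

### B.4 The detector

At the crests of $s$, the signal equals $d_s\cos\varphi>0$. Put $S_*=\frac12d_s\cos\varphi$, and call a time *bad* if $S(t)\le S_*$. The bad times form a closed periodic set that contains no crest. The maximum $d'$ of $s$ over this set therefore satisfies $d'<d<\delta$. Define

$$v_*=\frac{(\delta-d')^2-(\delta-d)^2}{10\log\ell},\qquad q=e^{-(\delta-d)^2/2v_*}.$$

Then $q=\ell^{-B_0}$ for a constant $B_0$, and $e^{-(\delta-d')^2/2v_*}=q\ell^{-5}$. For large $\tau$ we also have $\delta^2/(4\ell)\le v_*<1$.

**Lemma B4.** *Let the inputs of the detector be $\lambda$-sparse up to lag $3\tau$. If $v\le\tau^{-\eta}$, then $|C_L|\le e^{-\tau^{\eta/2}}$. If $v=v_*$, then $C_L\ge\ell^{-B_0-3}$.*

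*Proof.* Integrating (1) from the last reset gives $V\le P+Rd_s$. A spike therefore requires $W\ge\delta-Rd_s>0$. Suppose $v\le\tau^{-\eta}$. Bernstein's inequality on a grid of mesh $\tau^{-7}$, with the Lipschitz bound, shows that a given cell contains a spike with probability at most $K\tau^7e^{-c\tau^\eta}$. This proves the first claim.

Now let $v=v_*$. By (i) and (15) with $H=\delta-d'$, the expected number of spikes at bad times in $[0,T)$ is at most

$$KTDq\ell^{-5}\le KTq\ell^{-3}.$$

Choose at least $cT/D$ crests $t$ such that the intervals $[t-D,t]$ are disjoint and lie in $[0,T)$. By (ii) and (16) with $H=\delta-d$, each of these intervals contains a spike with probability at least $c\sqrt{v_*}\,q$.

A spike contributes at least $S_*$ to the sum in (3), unless it occurs at a bad time, when it contributes at least $-d_s$. Hence

$$C_L\ge c\,q\,\ell^{-2}(\log\ell)^{-1/2}-Kq\ell^{-3}\ge q\ell^{-3}.\qquad∎$$

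### B.5 Proof of Theorem 3

Let $v_k(f)$ be the value of $v$ for a neuron whose inputs come from layer $k$. It is the variance of a bounded function of the sources on $[-2\Delta,0]$. The law of the sources on this interval is continuous in $f$ in total variation, so $v_k$ is continuous.

Call a compact interval $J$ of rates a *$k$-window* if there is a continuous function $\lambda:J\to[1-\beta,1+\beta]$ with two properties:

* it takes the value $1-\beta$ at one end of $J$ and $1+\beta$ at the other;
* for every $f\in J$, the trains of layer $k$ are $\lambda(f)$-sparse up to lag $(L+3-k)\tau$.

The interval $[\tau^{-1-\beta},\tau^{-1+\beta}]$ is a $0$-window, with $\lambda(f)=-\log f/\ell$.

Let $J$ be a $k$-window. By (13), $v_k\le\tau^{-\eta}$ at both ends of $J$, and $v_k\ge1$ at an interior point $f^\circ$ where $\lambda=1$. The band

$$\Big[\frac{\delta^2}{2(1+\beta)\ell},\ \frac{\delta^2}{2(1-\beta)\ell}\Big]$$

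lies strictly between $\tau^{-\eta}$ and $1$. By continuity, on each side of $f^\circ$ there is a closed subinterval on which $v_k$ passes from one edge of the band to the other without leaving it. These two subintervals are disjoint. If $k<L$, Lemma B3 shows that both are $(k+1)$-windows, with exponent $\lambda'(f)=\delta^2/(2\ell\,v_k(f))$.

By induction, there are $2^L$ disjoint $L$-windows. On each of them, $v_L\le\tau^{-\eta}$ at both ends and $v_L\ge1$ somewhere inside. Hence $v_L=v_*$ at some interior point. Lemma B4 gives the stated bounds with $B=B_0+3$. None of the requirements that $\tau$ be large depends on $L$, $T$ or $\Delta$, so a single $\tau_0$ suffices. ∎
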